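# Resonant Phase Angle Drift in Adaptive Frequency Control of Power Systems with Dynamic Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the adaptive internal model frequency controller of Kim, Zhu and Lian keeps phase angles, and hence line flows, uniformly bounded over bounded load amplitudes and initial states. We use their swing-equation model, assume a gain condition, and assume that the true parameter is interior to the projection set. The answer depends on the arithmetic of the load frequencies. For two sinusoids, a uniform bound exists if and only if neither frequency is an even multiple of the other. At such a resonance, a harmonic of amplitude $\epsilon$ can move the angle by order $1/\epsilon$. At small detuning $\delta$, the worst excursion has order $|\delta|^{-1/2}$. For three or more sinusoids, a uniform bound exists for almost every frequency vector but fails on a dense $G_\delta$ set.

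## I. Introduction

Renewable generation and fluctuating demand expose the grid to oscillating net loads whose frequencies are rarely known in advance. Adaptive internal model controllers learn these oscillations online and restore the nominal grid frequency. Secure operation also requires moderate line flows. Flows are set by phase angles, and a phase angle is the integral of a frequency deviation. The usual Lyapunov analysis controls the integral of the *squared* deviation. It leaves open how far the angles can move while the controller is learning.

**Literature review.** Kim, Zhu and Lian [1] apply the adaptive internal models of [2], [3] to power networks and prove that frequency deviations converge to zero. Their theorem does not address angles, and our results do not contradict it. Work in [4] includes angle differences in a local analysis, but assumes known load frequencies.

For adaptive laws of this type, the standard guarantees are asymptotic convergence in general and exponential convergence under persistent excitation; see [5], [6] and the recent work [7]. They give no bound on the integral of the error that survives as one load amplitude tends to zero. We are not aware of earlier work on whether such a bound exists.

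Several ideas below have precedents. Adaptation with sinusoidal regressors can shift energy between frequencies [8], [9], and [10] characterizes the feedforward schemes that are time invariant. The creation of a mean velocity by mixing a sinusoid with an even harmonic, and its absence under half-wave symmetry, are known from ratchet physics [11]. We also use strict Lyapunov functions in the spirit of [12], frozen-parameter responses as in [13], and Poisson equations on a torus as in [14].

**Contribution statement.** We study the adaptive controller of [1] with $\ell$ modeled sinusoids. We assume a gain condition (Assumption 2.1) and that the true parameter is interior to the projection set.

1. A nonresonance condition gives an angle bound that is uniform in bounded amplitudes, however weak the excitation.
2. For $\ell=2$, we find all frequencies at which the bound fails and the order of blow-up near them.
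3. For $\ell\ge3$, the bound holds almost everywhere and fails on a dense $G_\delta$ set.
4. For $\ell=1$, a sufficiently small unmodeled even harmonic makes the angle grow linearly in time, for all but two of its phases.

All results concern the nonlinear closed loop, including the projection. Slow adaptation is not assumed.

**Notations.** The Euclidean norm is $|\cdot|$, the imaginary unit is $\mathrm i$, and $^T$ denotes transposition without conjugation. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For a function $f$ on a torus, $\|f\|$ is its $L^2$ norm and $f_n$ is its $n$-th Fourier coefficient. An integer vector is *odd* or *even* according to the sum of its entries.

## II. System Model

### A. Power network model

In the model used for adaptive control in [1], bus $i$ obeys
$$\dot\theta_i=w_i,\qquad m_i\dot w_i=-D_iw_i+u_i-P_{L_i}.\tag{1}$$
Here $\theta_i$ is the phase angle, $w_i$ the frequency deviation, $m_i>0$ the inertia, $D_i$ the damping and $P_{L_i}$ the net load. The flow on line $(i,j)$ is $P_{ij}=t_{ij}(\theta_i-\theta_j)$, and $P_{\mathcal N_i}=\sum_jP_{ij}$ is measured.

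The input is $u_i=P_{M_i}-P_{\mathcal N_i}$ at a generator bus and $u_i=-P_{C_i}-P_{\mathcal N_i}$ at a load bus. The controller assigns $u_i$ through the mechanical power $P_{M_i}$ or the controllable load $P_{C_i}$. The closed loops of different buses are therefore decoupled, and we drop the bus index.

### B. Load model

The net load is
$$P_L(t)=\sum_{j=1}^{\ell}\operatorname{Re}\big(a_je^{\mathrm i\rho_jt}\big),\tag{2}$$
with unknown amplitudes $a_j\in\mathbb C$ and unknown, distinct frequencies $\rho_j>0$.

### C. Adaptive internal model controller

The controller of [1, Section V] is
$$u=\Lambda^T\eta-Kw,\qquad \dot\eta=M\eta+Nu,\qquad \dot\Lambda=-\frac wm\eta+\nu,\tag{3}$$
where $\eta,\Lambda\in\mathbb R^{2\ell}$, and $K=mk-D$ in the notation of [1].

The projection term $\nu$ keeps $\Lambda$ in a box $\Omega=[-B,B]^{2\ell}$ by canceling outward velocity components. This describes the Filippov solutions of the switching law in [1] that start in $\Omega$. For almost every $t$,
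$$|\dot\Lambda|\le|w||\eta|/m,\qquad \nu^T(\Lambda-\Lambda')\le0\quad\text{for all }\Lambda'\in\Omega.\tag{4}$$
By the second inequality and Gronwall's lemma, solutions are unique and depend continuously on the load and the initial state over finite intervals. Define
$$A(\Lambda)=\begin{bmatrix}-(K+D)/m+\Lambda^TN&\Lambda^T/m\\(mM+DI)N&M\end{bmatrix}.$$

**Assumption 2.1.** The pair $(M,N)$ is controllable. There is $\alpha>0$ such that $x^TA(\Lambda)x\le-\alpha|x|^2$ for all $x$ and all $\Lambda\in\Omega$.

This is the dissipation inequality used in [1], imposed on the whole box. It forces $M+M^T$ to be negative definite. Conversely, for such $M$ the inequality holds for every sufficiently large $K$.

Let $v(s)=(sI-M)^{-1}N$ and $v_j=v(\mathrm i\rho_j)$. By controllability, the vectors $\operatorname{Re}v_j,\operatorname{Im}v_j$ form a basis of $\mathbb R^{2\ell}$. The true parameter $\Lambda^*(\rho)$ is the real vector with $v_j^T\Lambda^*=1$ for all $j$. Equivalently,
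$$1-\Lambda^{*T}v(s)=\frac{\prod_j(s^2+\rho_j^2)}{\det(sI-M)}.\tag{5}$$
Let $\mathcal R$ be the open set of vectors $\rho$ with distinct positive entries for which $\Lambda^*(\rho)$ is interior to $\Omega$. By (5), $\Lambda^*$ is polynomial in $\rho$. Hence, for large $B$, the set $\mathcal R$ contains all vectors with distinct entries in a given band $(0,\rho_{\max}]$.

**Remark 2.1.** We do not use the explicit bound on $\Lambda^*$ in [1, Claim B], which can fail. For $M=\operatorname{diag}(-3,-3-\delta)$ and $N=(1,1)^T$, (5) gives $|\Lambda_1^*|=(9+\rho_1^2)/\delta$, while that bound stays finite as $\delta\downarrow0$.

## III. Problem Statement

Fix $R>0$. Data are *admissible* if $|a_j|\le R$ for all $j$, $|w(0)|+|\eta(0)|\le R$ and $\Lambda(0)\in\Omega$. Define
$$\Delta(t)=\theta(t)-\theta(0),\qquad \Theta(\rho)=\sup\{|\Delta(t)|:\ t\ge0,\ \text{admissible data}\}.$$
By continuous dependence, the supremum is unchanged if all $a_j$ are required to be nonzero. Since the buses are decoupled, the worst change of $P_{ij}$ lies between $t_{ij}\max\{\Theta_i,\Theta_j\}$ and $t_{ij}(\Theta_i+\Theta_j)$.

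We ask when $\Theta(\rho)$ is finite. If $\Lambda$ were frozen anywhere in $\Omega$, the loop would be stable and time invariant, and the answer would be "always." Any divergence is therefore created by adaptation.

### A. Case 1: Nonresonant loads

**Assumption 3.1.** There are $\gamma,\tau>0$ such that $|n\cdot\rho|\ge\gamma|n|^{-\tau}$ for every odd $n\in\mathbb Z^\ell$ with at least one entry in $\{-1,0,1\}$.

### B. Case 2: Resonant loads

The simplest violation of Assumption 3.1 is a fundamental with an even harmonic:
$$P_L(t)=\operatorname{Re}\big(a_1e^{\mathrm i\rho_1t}\big)+\epsilon\cos(p\rho_1t+\beta),\qquad 0<|a_1|\le R,\quad p\in\{2,4,\dots\}.\tag{6}$$

Below, $c$ and $C$ are positive constants that depend on the bus, the controller, $R$ and, locally uniformly, on $\rho\in\mathcal R$. Where Assumption 3.1 is used, they also depend on $\gamma,\tau$. They do not depend on time or on admissible data unless we say so.

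## IV. Phase Angles under Nonresonant Loads

### A. Error dynamics

For $\varphi\in\mathbb T^\ell$, put $\vartheta_j(\varphi)=\operatorname{Re}(a_jv_je^{\mathrm i\varphi_j})$ and $\vartheta=\sum_j\vartheta_j$. Along $\varphi=\rho t$ we have $\dot\vartheta=M\vartheta+NP_L$. Define
$$x=(w,\ \eta-\vartheta-mNw),\qquad \tilde\Lambda=\Lambda-\Lambda^*,\qquad y_j=a_j(v_j^T\Lambda-1).$$
Thus $y=Y\tilde\Lambda$, where $Yz=(a_jv_j^Tz)_{j\le\ell}$. With $b=(1/m,0,\dots,0)^T$ and $E=[\,mN\ \ I\,]$, we have $\eta=\vartheta+Ex$ and
$$\dot x=A(\Lambda)x+b(\Lambda^T\vartheta-P_L),\qquad \dot{\tilde\Lambda}=-\vartheta\,b^Tx+q,\tag{7}$$
where $q=\nu-(b^Tx)Ex$ and
$$\Lambda^T\vartheta-P_L=\sum_j\operatorname{Re}(y_je^{\mathrm i\rho_jt})=\vartheta^T\tilde\Lambda.$$
Assumption 2.1 gives $|x|\le C$, and then (4) gives $|\dot\Lambda|\le C|w|$.

For $\Lambda^\circ\in\Omega$, let $V^\circ=\frac12(|x|^2+|\Lambda-\Lambda^\circ|^2)$. Since $A(\Lambda)-A(\Lambda^\circ)=b(\Lambda-\Lambda^\circ)^TE$,
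$$\dot V^\circ=x^TA(\Lambda^\circ)x+(b^Tx)(\Lambda^{\circ T}\vartheta-P_L)+\nu^T(\Lambda-\Lambda^\circ).\tag{8}$$

### B. Adjoint system

Let $S$ be a set of indices with $a_j\ne0$ for $j\in S$. Put $\vartheta_S=\sum_{j\in S}\vartheta_j$ and $Y_Sz=(a_jv_j^Tz)_{j\in S}$. Let $\mathcal E_S$ be the span of $\operatorname{Re}v_j,\operatorname{Im}v_j$ for $j\in S$, and let $\Pi_S$ be the orthogonal projection onto $\mathcal E_S^\perp$.

Write $\partial=\rho\cdot\nabla_\varphi$. For frozen $\Lambda\in\Omega$, consider on $\mathbb T^S$ the equations
$$\partial\xi+A(\Lambda)^T\xi-b\,\vartheta_S^T\psi=b,\qquad \partial\psi+\vartheta_S\,b^T\xi=0,\tag{9}$$
with $\xi\in\mathbb R^{2\ell+1}$ and $\psi\in\mathcal E_S$. Claim C below shows that there is a unique smooth solution.

The function $r(\varphi,\Lambda)=b^T\xi$ measures the angle shift caused by a power impulse applied at load phase $\varphi$. A further sinusoid produces drift when its frequency occurs in $r$.

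### C. Phase angle guarantee

**Theorem 4.1.** Let Assumption 2.1 hold and $\rho\in\mathcal R$.

(a) For admissible data, $x\to0$ and $\Lambda$ converges to a point $\Lambda^\circ\in\Omega$ with $v_j^T\Lambda^\circ=1$ whenever $a_j\ne0$. If $\epsilon=\min_j|a_j|>0$, then
$$|x(t)|+|\tilde\Lambda(t)|\le Ce^{-c\epsilon^2t},\qquad \int_0^\infty|w|\,dt\le C/\epsilon.$$

(b) If Assumption 3.1 also holds, then $\Theta(\rho)<\infty$.

Part (a) is a quantitative form of the standard guarantees. Part (b) shows that, without resonance, cancellation removes the factor $1/\epsilon$ from the signed integral.

## V. Phase Angles under Resonant Loads

### A. Faint even harmonics

A harmonic of amplitude $\epsilon$ takes a time of order $\epsilon^{-2}$ to learn. If adaptation meanwhile converts it into a mean frequency error of order $\epsilon$, a fainter harmonic moves the angle farther. The next theorem shows that this happens.

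**Theorem 5.1.** Let Assumption 2.1 hold, $\ell\ge2$, $\rho\in\mathcal R$ and $\rho_2=p\rho_1$ with $p$ even. Consider load (6) with fixed $a_1$ and a fixed admissible initial state. Let $\Lambda^\circ$ be the limit of $\Lambda(t)$ for $\epsilon=0$. If $v_2^T\Lambda^\circ\ne1$, then for all but two $\beta\in[0,2\pi)$,
$$\liminf_{\epsilon\downarrow0}\ \epsilon\,\sup_{t\ge0}|\Delta(t)|>0.$$
Such data always exist, so $\Theta(\rho)=\infty$.

The hypothesis says that a controller trained on the fundamental is not accidentally tuned to the harmonic. The run with $\epsilon=0$ does not involve $p$, and $1-\Lambda^{\circ T}v(s)$ has at most $2\ell$ zeros. For given $a_1$ and initial state, the hypothesis therefore fails for at most $\ell-1$ values of $p$.

If the internal model has no room for the harmonic, the drift continues forever.

**Theorem 5.2.** Let Assumption 2.1 hold, $\ell=1$ and $\rho_1\in\mathcal R$. Let the actual load be (6), with $a_1$ and $p$ fixed. For all but two $\beta\in[0,2\pi)$, there are $c_0,\epsilon_0>0$ such that
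$$\liminf_{t\to\infty}|\Delta(t)|/t\ge c_0\epsilon$$
for $0<\epsilon<\epsilon_0$ and every admissible initial state.

### B. Classification of load frequencies

**Theorem 5.3.** Let Assumption 2.1 hold and consider $\rho\in\mathcal R$.

(a) If $\ell=1$, then $\Theta(\rho)<\infty$.

(b) If $\ell=2$, then $\Theta(\rho)=\infty$ if and only if one frequency is an even multiple of the other. If $\bar\rho\in\mathcal R$ and $\bar\rho_2=p\bar\rho_1$ with $p$ even, then for $\rho$ near $\bar\rho$ with $\delta=\rho_2-p\rho_1\ne0$,
$$c|\delta|^{-1/2}\le\Theta(\rho)\le C|\delta|^{-1/2}.$$

(c) If $\ell\ge3$, then $\{\rho\in\mathcal R:\Theta(\rho)=\infty\}$ is a dense $G_\delta$ subset of $\mathcal R$ of Lebesgue measure zero.

(d) If every $\rho_j$ is an integer multiple of $\rho_1$, then $\Theta(\rho)<\infty$ if and only if all these multiples are odd.

**Remark 5.1.** For $\ell=2$, Theorems 4.1(a) and 5.1 show that $1/\epsilon$ is the exact order of the excursion, and that $\theta$ converges. If $|\Delta(t)|\ge c/\epsilon$, then $|\theta(\infty)-\theta(0)|$ or $|\theta(\infty)-\theta(t)|$ is at least $c/(2\epsilon)$. Thus permanent offsets of order $1/\epsilon$ also arise from bounded initial states.

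**Remark 5.2.** The standard filtered-error device [15] removes the drift with one additional state. Take $\kappa>0$, put $\bar w=w+\kappa\Delta$, and apply $u=\bar u-m\kappa w-D\kappa\Delta$. Then $m\dot{\bar w}=-D\bar w+\bar u-P_L$.

Run (3) with $(\bar w,\bar u)$ in place of $(w,u)$. By Section IV, $\bar w$ is uniformly bounded and tends to zero. Since $\dot\Delta=-\kappa\Delta+\bar w$, the same holds for $\Delta$ and $w$, for every $\rho\in\mathcal R$.

## VI. Analysis

We now prove the four theorems. The nonvanishing of the required Fourier coefficients of $r$ is shown in the Appendix.

### A. Proof of Theorem 4.1

**Claim A:** There is a smooth function $U(\varphi,\chi,z)$ on $\mathbb T^\ell\times\mathbb R\times\mathbb R^{2\ell}$ with $|U|\le C(\chi^2+|Yz|^2)$ and the following property. If $\dot\varphi=\rho$ and
$$|\chi|+|m\dot\chi-\vartheta^Tz|+|\dot z|\le F(t),$$
then $\dot U\le-\frac14|Yz|^2+CF^2$.

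*Proof.* Let $d=\vartheta^Tz=\sum_j\operatorname{Re}((Yz)_je^{\mathrm i\varphi_j})$. The expression $d^2-\frac12|Yz|^2$ is a real quadratic form in $Yz$. It contains only the phases $\varphi_j+\varphi_l$ and, for $j\ne l$, $\varphi_j-\varphi_l$. These have nonzero frequencies, so the expression equals $\partial H$ for a quadratic form $H(\varphi,Yz)$ with bounded coefficients.

Set $U=H-m\chi d$. The terms $d^2$ cancel in $\dot U$, and $|\dot d|\le C(|Yz|+F)$. Hence $\dot U\le-\frac12|Yz|^2+CF(|Yz|+F)$, and Young's inequality finishes the proof. ∎

**Claim B:** For admissible data,
$$\int_0^\infty(|x|^2+|y|^2+|q|)\,dt\le C.\tag{10}$$
If $\epsilon=\min_j|a_j|>0$, then $|x|+|\tilde\Lambda|\le Ce^{-c\epsilon^2t}$ and
$$\int_0^\infty(|x|+|y|)\,dt\le C/\epsilon.\tag{11}$$

*Proof.* Let $V$ be $V^\circ$ with $\Lambda^\circ=\Lambda^*$. Since $\Lambda^*$ is interior to $\Omega$, we may take $\Lambda'=\Lambda^*-c\nu/|\nu|$ in (4) when $\nu\ne0$. This gives $\nu^T\tilde\Lambda\le-c|\nu|$. By (8), $\dot V\le-\alpha|x|^2-c|\nu|$.

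Claim A applies to $(\chi,z)=(w,\tilde\Lambda)$ with $F=C|x|$. For a small constant $c'>0$, the function $W=V+c'U$ therefore satisfies
$$V/2\le W\le2V,\qquad \dot W\le-c(|x|^2+|y|^2+|\nu|).\tag{12}$$
Since $|q|\le|\nu|+C|x|^2$, (10) follows.

If $\epsilon>0$, then $|y|\ge c\epsilon|\tilde\Lambda|$, so $\dot W\le-c\epsilon^2W$. Moreover, (12) gives $\int_T^\infty(|x|^2+|y|^2)\,dt\le Ce^{-c\epsilon^2T}$. Apply the Cauchy–Schwarz inequality on consecutive intervals of length $\epsilon^{-2}$ and sum to obtain (11). ∎

The functions $x$ and $y$ are square integrable with bounded derivatives, so they tend to zero. Let $S=\{j:a_j\ne0\}$. Then $y\to0$ implies $(I-\Pi_S)\tilde\Lambda\to0$. The derivative of $\Pi_S\tilde\Lambda$ is $\Pi_Sq$, which is integrable. This proves part (a).

**Claim C:** System (9) has a unique smooth solution. It is smooth in $\Lambda$ and continuous in $\rho$. The function $\xi$ has only even Fourier modes, and $\psi$ has only odd ones. For every $k\ge0$,
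$$|\xi|+|\nabla_\Lambda\xi|\le C,\qquad |r_n|+|\nabla_\Lambda r_n|\le C_k(1+|n|)^{-k},\tag{13}$$
uniformly over $\Lambda\in\Omega$ and $0<|a_j|\le R$, $j\in S$.

*Proof.* On $\mathbb R^{2\ell+1}\times\mathcal E_S$, consider $\dot X=\mathcal A(\varphi+\rho t)X$ with
$$\mathcal A=\begin{bmatrix}A(\Lambda)&b\vartheta_S^T\\-\vartheta_Sb^T&0\end{bmatrix}.$$
The construction of $W$ applies to this linear system, and $Y_S$ is injective on $\mathcal E_S$. Hence its transition matrix $\Phi(t,\varphi)$ decays exponentially. For fixed amplitudes, the decay is uniform in $\varphi$ and in $\Lambda$ near $\Omega$, and locally uniform in $\rho$.

By variation of constants, every derivative of $\Phi$ in $(\varphi,\Lambda)$ is bounded by a polynomial in $t$ times a decaying exponential. Thus
$$Z=-\int_0^\infty\Phi(t,\varphi)^T\begin{bmatrix}b\\0\end{bmatrix}dt$$
has the stated regularity. It solves $\partial Z+\mathcal A^TZ=(b,0)$, which is (9) for $Z=(\xi,\psi)$.

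We next derive an estimate independent of the amplitudes. Suppose a smooth pair solves (9) with the right-hand sides replaced by $f$ and $\sum_{j\in S}\operatorname{Re}(a_jv_jg_j)$. Multiply the equations by $\xi^T$ and $\psi^T$, add, and integrate over the torus. The cross terms cancel, leaving
$$\alpha\|\xi\|^2\le\|\xi\|\|f\|+\|Y_S\psi\|\|g\|.$$
Apply Claim A with the amplitudes outside $S$ set to zero, $\chi=mb^T\xi$, $z=\psi$ and $F=C(|\xi|+|f|+|g|)$. A derivative along the flow integrates to zero over the torus, so
$$\|Y_S\psi\|\le C(\|\xi\|+\|f\|+\|g\|).$$
Combining the two inequalities gives
$$\|\xi\|+\|Y_S\psi\|\le C(\|f\|+\|g\|).\tag{14}$$
In particular, the solution is unique.

Now differentiate (9) any number of times in $(\varphi,\Lambda)$. The highest derivatives solve a system of the form just considered. By Leibniz's rule, $|f|+|g|$ is bounded by a constant times lower derivatives of $\xi$ and $Y_S\psi$. Induction with (14) bounds every derivative of $\xi$ in $L^2(\mathbb T^S)$, uniformly in the amplitudes. This gives (13).

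Finally, adding $\pi$ to every phase changes the sign of $\vartheta_S$. By uniqueness, it preserves $\xi$ and changes the sign of $\psi$. ∎

For $j\le\ell$, define, whenever the divisors permit,
$$h_j(\varphi,\Lambda)=\sum_{n\in\mathbb Z^S\text{ even}}\frac{r_n(\Lambda)\,e^{\mathrm i(n\cdot\varphi+\varphi_j)}}{\mathrm i(n\cdot\rho+\rho_j)},\qquad\text{so that}\quad\partial h_j=re^{\mathrm i\varphi_j}.\tag{15}$$
Let $\Gamma\ge1$ be a number such that, on $\mathbb T^S\times\Omega$,
$$|\psi|\le\Gamma,\qquad|\nabla_\Lambda(\psi^Tz)|\le\Gamma|Y_Sz|\quad\text{for every fixed }z.\tag{16}$$
For fixed amplitudes in $S$, such a number always exists because $\psi\in\mathcal E_S$.

Suppose further that the divisors in (15) for $j\in S$ have a polynomial lower bound. Then (13) bounds $h_j$ and $\nabla_\Lambda h_j$. Since $\psi$ has only odd modes, (9) gives
$$\psi=-\sum_{j\in S}\operatorname{Re}(a_jv_jh_j).\tag{17}$$
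In this case we can take $\Gamma\le C$ for all amplitudes. This applies in particular when $S$ has one element.

**Claim D:** Let $l\notin S$ and $\epsilon=|a_l|$, and let all amplitudes outside $S\cup\{l\}$ vanish. Define
$$J(t)=\int_0^tr(\rho s,\Lambda(s))\,e^{\mathrm i\rho_ls}y_l(s)\,ds.$$
Then
$$\Big|\frac{\Delta(t)}m+\operatorname{Re}J(t)\Big|\le C\Gamma\Big(1+\epsilon\int_0^t|w|\,ds\Big).\tag{18}$$

*Proof.* Let $L=\xi^Tx+\psi^T\tilde\Lambda$, with $\xi,\psi$ evaluated at $(\rho t,\Lambda(t))$. Then $|L|\le C\Gamma$. By (7) and (9),
$$\dot L=b^Tx+\operatorname{Re}(re^{\mathrm i\rho_lt}y_l)-\psi^T\vartheta_l\,b^Tx+\psi^Tq+Q,$$
where $Q$ collects the terms from the dependence of $\xi,\psi$ on $\Lambda$. By (13), (16) and $|\dot\Lambda|\le C|w|$, we have $|Q|\le C\Gamma|w|(|x|+|y|)$. Therefore
$$\Big|\dot L-\frac wm-\operatorname{Re}(re^{\mathrm i\rho_lt}y_l)\Big|\le C\Gamma\big(|x|^2+|y|^2+|q|+\epsilon|w|\big).\tag{19}$$
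Integrate and use (10). ∎

To prove part (b), we may take all amplitudes nonzero. Let $l$ index a smallest one, and let $S$ contain the remaining indices. If $\ell=1$, then $S$ is empty and $\mathbb T^S$ is a point.

Every divisor in (15) comes from an odd vector whose $l$-th entry is $0$ or $1$. By Assumption 3.1, $\Gamma$, $h_l$ and $\nabla_\Lambda h_l$ are uniformly bounded. Integration by parts gives
$$J(t)=[h_ly_l]_0^t-\int_0^t\big((\nabla_\Lambda h_l\cdot\dot\Lambda)\,y_l+h_l\dot y_l\big)\,ds.\tag{20}$$
The integrand has modulus at most $C\epsilon|w|$. By (11), $|J|\le C$, and (18) gives $|\Delta|\le C$. ∎

### B. Proof of Theorem 5.1

**Claim E:** In the setting of Claim D, let $\epsilon>0$ and let $\Lambda^\circ\in\Omega$ satisfy $v_j^T\Lambda^\circ=1$ for $j\in S$. Put $\mu=v_l^T\Lambda^\circ-1$. If $0<\sigma\le1$ and $0\le t_0\le t=\sigma/\epsilon^2$, then
$$\Big|\frac{\Delta(t)}m+\operatorname{Re}\Big(a_l\mu\int_0^tr(\rho s,\Lambda^\circ)e^{\mathrm i\rho_ls}ds\Big)\Big|\le C(\Gamma+\epsilon t_0)+\frac{C\sigma}\epsilon\sqrt{V^\circ(t_0)+\sigma}.\tag{21}$$

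*Proof.* Here $\Lambda^{\circ T}\vartheta-P_L=\operatorname{Re}(a_l\mu e^{\mathrm i\rho_lt})$. By (4) and (8),
$$\dot V^\circ\le-\alpha|x|^2+C\epsilon|x|\le C\epsilon^2.$$
Hence $|\Lambda-\Lambda^\circ|\le C\sqrt{V^\circ(t_0)+\sigma}$ on $[t_0,t]$.

The integrand of $J$ is Lipschitz in $\Lambda\in\Omega$ with constant $C\epsilon$. Replacing $\Lambda(s)$ by $\Lambda^\circ$ thus costs at most $C\epsilon t_0+C\epsilon t\sqrt{V^\circ(t_0)+\sigma}$. Also, (10) gives $\epsilon\int_0^t|w|\,ds\le C\epsilon\sqrt t\le C$. Substitute these bounds into (18). ∎

Take $S=\{1\}$, $l=2$ and $a_2=\epsilon e^{\mathrm i\beta}$. For $\epsilon=0$, Theorem 4.1(a) gives $v_1^T\Lambda^\circ=1$ and $V^\circ\to0$. Given $\sigma$, continuous dependence provides a fixed $t_0$ with $V^\circ(t_0)<\sigma$ for all small $\epsilon$.

The integral in (21) equals $r_{-p}(\Lambda^\circ)t+O(1)$. Consequently,
$$\liminf_{\epsilon\downarrow0}\frac\epsilon m\big|\Delta(\sigma/\epsilon^2)\big|\ge\sigma\Big(\big|\operatorname{Re}\big(e^{\mathrm i\beta}\mu\,r_{-p}(\Lambda^\circ)\big)\big|-C\sqrt\sigma\Big).\tag{22}$$
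We have $\mu\ne0$ by hypothesis and $r_{-p}(\Lambda^\circ)\ne0$ by Theorem A.1(a). For all but two phases, the right side is positive when $\sigma$ is small.

To construct such data, define $\Lambda^\circ$ by $v_2^T\Lambda^\circ=1+\mu$ and $v_j^T\Lambda^\circ=1$ for $j\ne2$. It lies in $\Omega$ for small $\mu>0$. Take $w(0)=0$, $\eta(0)=\vartheta_1(0)$ and $\Lambda(0)=\Lambda^\circ$, with $a_1$ small enough for admissibility. For $\epsilon=0$, the solution has $x\equiv0$ and $\Lambda\equiv\Lambda^\circ$. ∎

### C. Proof of Theorem 5.2

Constants in this proof may depend on $a_1$ and $p$. Put $\rho_2=p\rho_1$ and $a_2=\epsilon e^{\mathrm i\beta}$. Define $v_2,\vartheta_2,y_2$ by the same formulas as before, and use $\vartheta=\vartheta_1+\vartheta_2$ in the definition of $x$. The vector $\Lambda^*$ remains that of the single frequency $\rho_1$. By (5), $\mu=v_2^T\Lambda^*-1\ne0$.

Relations (7), (8) and (19), with $S=\{1\}$ and $l=2$, remain valid because their derivations do not use $v_2^T\Lambda^*=1$. Equation (8) gives $\dot V\le-\alpha|x|^2-c|\nu|+C\epsilon|x|$. Claim A applies to $\vartheta_1$ alone with $F=C(|x|+\epsilon)$. Since $|y_1|\ge c|\tilde\Lambda|$, inequality (12) becomes
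$$\dot W\le-c(|x|^2+|\tilde\Lambda|^2+|\nu|)+C\epsilon^2.$$
As $W$ is bounded, the limit superior of the time average of $|x|^2+|\tilde\Lambda|^2+|y|^2+|q|$ is at most $C\epsilon^2$.

Average (19) over $[0,t]$. Replacing $\Lambda$ by $\Lambda^*$ in $ry_2$ costs $C\epsilon|\tilde\Lambda|\le C(\epsilon^2+|\tilde\Lambda|^2)$. Since $L$ is bounded,
$$\limsup_{t\to\infty}\Big|\frac{\Delta(t)}{mt}+\epsilon\operatorname{Re}\big(e^{\mathrm i\beta}\mu\,r_{-p}(\Lambda^*)\big)\Big|\le C\epsilon^2.\tag{23}$$
Theorem A.1(a) gives $r_{-p}(\Lambda^*)\ne0$, which completes the proof. ∎

### D. Proof of Theorem 5.3

*Parts (a) and (d).* If all $\rho_j/\rho_1$ are odd integers, then $n\cdot\rho/\rho_1$ is an odd integer for every odd $n$. Assumption 3.1 holds and Theorem 4.1(b) applies. This includes $\ell=1$. If some ratio is even, apply Theorem 5.1 after relabeling.

*Part (b).* Up to exchanging coordinates, the vectors in Assumption 3.1 are $(n,0)$ with $n$ odd and $(n,\pm1)$ with $n$ even. The assumption therefore holds unless one frequency is an even multiple of the other. Theorems 4.1(b) and 5.1 give the equivalence.

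For the upper bound near $\bar\rho$, repeat the proof of Theorem 4.1(b). If $|a_1|\le|a_2|$, take $l=1$. All divisors in (15) then stay away from zero, and $|\Delta|\le C$.

Otherwise $S=\{1\}$ and $\epsilon=|a_2|$. The only small divisor is $\delta$, which occurs in $h_2$ at $n=-p$. Applying (20) to the other modes gives
$$|\Delta(t)|\le C+m\Big|\int_0^te^{\mathrm i\delta s}f(\Lambda(s))\,ds\Big|,\qquad f(\Lambda)=a_2\,r_{-p}(\Lambda)(v_2^T\Lambda-1).$$
By (17) and formula (24) in the Appendix, $r_{-p}$ and its gradient are bounded by $C|a_1|$. Thus $f$ and its Lipschitz constant are bounded by $C\epsilon|a_1|$.

Let $\hat\Lambda(t)$ be the point of $\Omega$ nearest to $\Lambda^*+\Pi_S\tilde\Lambda(t)$. Nearest-point projection is nonexpansive, so (7), (10) and (11) give
$$|\Lambda-\hat\Lambda|\le\frac{C|y|}{|a_1|},\qquad \int_0^\infty|\dot{\hat\Lambda}|\,dt\le C\int_0^\infty(\epsilon|w|+|q|)\,dt\le C.$$
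Replacing $\Lambda$ by $\hat\Lambda$ in the oscillatory integral costs at most $C\epsilon\int_0^\infty|y|\,dt\le C$. Integration by parts bounds the resulting integral by $C\epsilon/|\delta|$. Together with Theorem 4.1(a), this yields
$$|\Delta(t)|\le C\min\{1/\epsilon,\ 1+\epsilon/|\delta|\}\le C|\delta|^{-1/2}.$$

For the lower bound, fix small $a_1,\mu>0$. Define $\Lambda^\circ$ by $v_1^T\Lambda^\circ=1$ and $v_2^T\Lambda^\circ=1+\mu$. By Theorem A.1(a) and continuity, $|r_{-p}(\Lambda^\circ)|\ge c$ near $\bar\rho$. Choose $a_2$ with modulus $\epsilon=|\delta|^{1/2}$ and $a_2r_{-p}(\Lambda^\circ)>0$.

Start from $x(0)=0$ and $\Lambda(0)=\Lambda^\circ$, which is admissible for small $a_1$ and $\delta$. At $t=\sigma/|\delta|$, the integral in (21) is $r_{-p}(\Lambda^\circ)\,t\,(1+O(\sigma))+O(1)$. With $t_0=0$, we obtain
$$|\Delta(t)|\ge\sigma(c-C\sqrt\sigma)|\delta|^{-1/2}-C.$$
Fix $\sigma$ small, and then shrink the neighborhood of $\bar\rho$.

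*Part (c).* Fix $\tau>\ell$. In a bounded region, the set where $|n\cdot\rho|<\gamma|n|^{-\tau}$ for some $n\ne0$ has measure $O(\gamma)$. Hence Assumption 3.1 holds almost everywhere, and so does $\Theta<\infty$.

The function $\Theta$ is a supremum of continuous functions of $\rho$. Thus $\{\Theta=\infty\}=\bigcap_k\{\Theta>k\}$ is a $G_\delta$ set.

For density, fix $\bar\rho\in\mathcal R$. Choose $(\rho_1,\rho_2)$ arbitrarily near $(\bar\rho_1,\bar\rho_2)$ as in Theorem A.1(b), and let
$$\Lambda^\circ=\Lambda^*(\rho_1,\rho_2,\bar\rho_3,\dots,\bar\rho_\ell).$$
Since $\rho_1/\rho_2$ is irrational, the numbers $n_1\rho_1-n_2\rho_2$ with positive even $n_1,n_2$ are dense in $\mathbb R$. Take one of them as $\rho_3$, arbitrarily near $\bar\rho_3$ but different from it. Set $\rho_j=\bar\rho_j$ for $j>3$. Then $\rho\in\mathcal R$, and $\mu=v_3^T\Lambda^\circ-1\ne0$ by (5).

Take $S=\{1,2\}$, $l=3$ and $n=(n_1,-n_2)$. Fix $a_1=a_2>0$ so small that $r_n(\Lambda^\circ)\ne0$ and $x(0)=0$ is admissible for small $a_3$. Set $a_j=0$ for $j>3$, and start from $x(0)=0$, $\Lambda(0)=\Lambda^\circ$.

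The number $\Gamma$ is finite and independent of $a_3$. By irrationality and (13), the integral in (21) is $\overline{r_n(\Lambda^\circ)}\,t+o(t)$. For a suitable phase of $a_3$, the argument for (22) gives $\liminf_{\epsilon\downarrow0}\epsilon\sup_t|\Delta(t)|>0$, where $\epsilon=|a_3|$. Hence $\Theta(\rho)=\infty$. ∎

## VII. Example

The simulation in [1] uses the load $0.05\sin(0.1t)+0.05\sin(0.2t)$, whose frequencies are exactly resonant. Consider any design with $\ell=2$ that satisfies Assumption 2.1 and has the following pairs in $\mathcal R$. Theorem 5.3 gives:

| Load frequencies | Worst angle excursion $\Theta$ |
|---|---|
| $(0.1,\ 0.2)$ | infinite |
| $(0.1,\ 0.2+\delta)$, small $\delta\ne0$ | of order $\lvert\delta\rvert^{-1/2}$ |
| $(0.1,\ 0.3)$ or $(0.2,\ 0.3)$ | finite |

That experiment would not be expected to reveal the effect. Its two amplitudes are equal, whereas the divergence occurs as the harmonic fades. It also gives every bus the same load, and identical loops with equal initial states move their angles together.

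## VIII. Conclusion

Under a gain condition, and with the true parameter interior to the projection set, uniform boundedness of phase angles under the adaptive controller of [1] is governed by resonances among the load frequencies. The classification is complete for one or two sinusoids and for periodic loads whose modeled frequencies include the fundamental. For general loads with three or more sinusoids, we have determined the measure and category of the exceptional set, but not its exact description.

## Appendix

Let $G(s)=b^T(sI-A(\Lambda))^{-1}b$. Taking Fourier coefficients in the first equation of (9) gives
$$r_n=-G(-\mathrm i\,n\cdot\rho)\big(\mathbf 1_{n=0}+(\vartheta_S^T\psi)_n\big).\tag{24}$$
With $X=(\mathrm i\omega I-A(\Lambda))^{-1}b$, Assumption 2.1 gives $\operatorname{Re}G(\mathrm i\omega)\ge\alpha|X|^2>0$. Eliminating the last $2\ell$ coordinates gives
$$1/G(s)=m\big[K+(ms+D)(1-\Lambda^Tv(s))\big].\tag{25}$$
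Evaluating at $\Lambda=\Lambda^*$ and $s=\mathrm i\rho_1$ shows that $K>0$.

**Theorem A.1 (Nonvanishing of resonant coefficients).** Let Assumption 2.1 hold.

(a) If $S=\{1\}$, $a_1\ne0$ and $\Lambda\in\Omega$, then $r_n\ne0$ for every even $n\ne0$.

(b) Let $\ell\ge3$, $\bar\rho\in\mathcal R$, $S=\{1,2\}$, $a_1=a_2=a>0$ and $\Lambda=\Lambda^*(\rho_1,\rho_2,\bar\rho_3,\dots,\bar\rho_\ell)$. For almost every $(\rho_1,\rho_2)$ near $(\bar\rho_1,\bar\rho_2)$, the ratio $\rho_1/\rho_2$ is irrational and the following holds. For each $n=(n_1,-n_2)$ with positive even $n_1,n_2$, we have $r_n\ne0$ for all sufficiently small $a$.

*Proof.* (a) The imaginary part of $(\mathrm i\rho_1I-M)v_1=N$ reads $\rho_1\operatorname{Re}v_1=M\operatorname{Im}v_1$. In particular $\operatorname{Im}v_1\ne0$, and
$$\operatorname{Im}(v_1^Tv_1)=\frac2{\rho_1}(\operatorname{Im}v_1)^TM\operatorname{Im}v_1<0.$$
Thus $z=a_1v_1/2$ satisfies $z^Tz\ne0$.

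Put $Z_n=1/G(-\mathrm in\rho_1)$, so that $\operatorname{Re}Z_n>0$. Equations (24) and (9) give
$$\begin{aligned}Z_nr_n+z^T\psi_{n-1}+\bar z^T\psi_{n+1}&=-\mathbf 1_{n=0}&&(n\text{ even}),\\ \mathrm in\rho_1\psi_n+zr_{n-1}+\bar zr_{n+1}&=0&&(n\text{ odd}).\end{aligned}\tag{26}$$
Since $r_{-n}=\bar r_n$, it suffices to treat positive indices. Suppose $r_p=0$ for an even $p>0$. Multiply the first equation by $\bar r_n$, sum over even $n>p$, and use the conjugate of the second equation. The boundary term vanishes because $r_p=0$, and we obtain
$$\sum_{n>p,\ n\text{ even}}Z_n|r_n|^2+\mathrm i\rho_1\sum_{n>p,\ n\text{ odd}}n|\psi_n|^2=0.$$
Both sums converge by smoothness. Taking real parts gives $r_n=0$ for all $n\ge p$.

If $r_n=r_{n+2}=0$ for an even $n\ge2$, then (26) gives successively $\psi_{n+1}=0$, $z^T\psi_{n-1}=0$ and $z^Tz\,r_{n-2}=0$. Descending induction and conjugate symmetry yield $r\equiv0$, and then $\psi\equiv0$. This contradicts (26) at $n=0$.

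(b) Let $\rho_1/\rho_2$ be irrational. Put $P=n_1+n_2$, $A=A(\Lambda)$ and $\vartheta_S=a\hat\vartheta$. Starting from $\xi^{(0)}=(A^T)^{-1}b$, define for $k=0,2,\dots,P$
$$\psi^{(k+1)}=-\partial^{-1}\big(\hat\vartheta\,b^T\xi^{(k)}\big),\qquad \xi^{(k+2)}=(\partial+A^T)^{-1}b\,\hat\vartheta^T\psi^{(k+1)}.$$
These are trigonometric polynomials. They are well defined because $A$ is Hurwitz and $\partial^{-1}$ acts only on odd modes, whose frequencies are nonzero.

The sums $\sum_ka^k\xi^{(k)}$ and $\sum_ka^{k+1}\psi^{(k+1)}$ over $k=0,2,\dots,P$ satisfy the second equation of (9) exactly, and the first up to $O(a^{P+2})$. Every mode of $\xi^{(k)}$ has $1$-norm at most $k$. By (14),
$$r_n=a^P\kappa_n+O(a^{P+2}),\qquad\kappa_n=(b^T\xi^{(P)})_n.$$

Mode $n$ is reached in $P$ steps only by $n_1$ steps $(1,0)$ and $n_2$ steps $(0,-1)$. Put $s_1=-\mathrm i\rho_1$ and $s_2=\mathrm i\rho_2$. Then
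$$\kappa_n=-G(0)\sum_{(j_1,\dots,j_P)}\ \prod_{k=1}^{P/2}\frac{-G(\lambda_{2k})\,v(-s_{j_{2k}})^Tv(-s_{j_{2k-1}})}{4\lambda_{2k-1}},\tag{27}$$
where the sum runs over sequences with $n_1$ ones and $n_2$ twos, and $\lambda_k=s_{j_1}+\dots+s_{j_k}$. By (5),
$$1-\Lambda^Tv(s)=\frac{(s^2-s_1^2)(s^2-s_2^2)\prod_{j\ge3}(s^2+\bar\rho_j^2)}{\det(sI-M)}.$$
Together with (25), this makes (27) a rational function of $(s_1,s_2)$.

Evaluate this rational function at real $s_1=s_2\downarrow0$. Each factor $G$ tends to $1/(mK)>0$, each inner product tends to $|M^{-1}N|^2>0$, and each $\lambda_k$ is positive. All terms of the sum eventually have the same sign, so the function is not identically zero.

It therefore vanishes only on a null set of real pairs $(\rho_1,\rho_2)$. Removing these countably many null sets and the pairs with rational ratio proves (b). ∎
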